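# Differentially Private Personalized PageRank below the Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The known accuracy guarantees for differentially private Personalized PageRank (PPR) are additive. On a graph of minimum degree $D$ they say nothing about entries below $1/D^2$, although such entries may hold almost all of the mass. We ask how much of this long tail can be released.

We show that the answer depends on the redundancy of an entry rather than its size. We give a polynomial-time edge-private algorithm that places the entries between their true values and the values that survive the worst $k$ edge failures, up to a total $\ell_1$ error $\zeta$. For constant teleport probability and constant $\zeta$, a polylogarithmic $k$ suffices on every graph. For minimum degree $n^{\Omega(1)}$, $k$ is polynomial in $\log n$ and the other parameters. A second, inefficient algorithm serves all sources at once on every graph, with $k=O(\log^2 n\log(1/\delta))$ for constant parameters and error averaged over the sources. Estimating the entries separately and composing would need $k\approx\sqrt n$ and $k\approx n$, respectively. We also show that $k=\Omega(\log n)$ is necessary.

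## 1 Introduction

The Personalized PageRank vector of a source records where a random walk from that source stops. Several of its uses depend on very small entries. Local clustering [1] examines entries that shrink with the size of the cluster, and InstantEmbedding [15] takes the logarithm of every entry above $1/n$.

Epasto, Mirrokni, Perozzi, Tsitsulin and Zhong [7] gave the first differentially private (DP) algorithms for PPR. They cap the flow pushed along each edge and add Laplace noise to the result. On graphs of minimum degree $D$, their error per entry is $\tilde O(1/D)$ under edge-level DP. It is $\tilde O(1/D^2)$ if the edges of the source need no protection, and both bounds match the worst-case sensitivity. Wei, Chien and Li [16] instead inject noise during the diffusion. They sharpen the privacy analysis and assess utility experimentally.

At most $D^2$ entries can exceed $1/D^2$. When $n\gg D^2$, the additive bounds therefore ignore almost every node and give nothing in total variation. Yet a tiny entry need not be sensitive: it may be the sum of many disjoint walks, so that no single edge matters to it. This suggests the following question.

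> *Can one privately release all the entries of a PPR vector that do not hinge on a few edges, however small they are?*

For a single entry, general tools apply. The mechanisms of Fang, Dong and Yi [8] and of Linder, Raskhodnikova, Smith and Steinke [11] return a value within the range that a function takes after at most $k=\tilde O(1/\varepsilon)$ deletions. Composition over $n$ entries raises $k$ to $\tilde O(\sqrt n/\varepsilon)$, and over all $n^2$ pairs to $\tilde O(n/\varepsilon)$. Once $k$ reaches the degree of the source, the guarantee is void.

Ghazi et al. [9] avoid composition for public linear queries, obtaining relative error with a polylogarithmic additive term. PPR entries are not linear in the edges. Nor is it enough to privatize the walk step by step. In a sparse random graph, the nodes reached in the first few steps each hinge on one edge and cannot be revealed, even though the later steps are highly redundant.

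### 1.1 Our results and outline of the paper

Let $\mathbf p(s)$ be the PPR vector of a starting distribution $s$. Let $\mathbf p^{(k)}(s)_v$ be the probability that the walk stops at $v$ and avoids $F$, minimized over sets $F$ of at most $k$ edges. The set $F$ is chosen separately for each $v$. We measure an estimate $\hat p$ by its $\ell_1$ distance to the box between these two vectors:
$$
\mathrm{err}_k(\hat p,s)=\|(\hat p-\mathbf p(s))_+\|_1+\|(\mathbf p^{(k)}(s)-\hat p)_+\|_1 .
$$
We call $\psi_k(s)=\|\mathbf p(s)-\mathbf p^{(k)}(s)\|_1$ the *fragile mass*. Clearly $\|\hat p-\mathbf p(s)\|_1\le \psi_k(s)+\mathrm{err}_k(\hat p,s)$.

Throughout, $\alpha\in(0,1)$ is the teleport probability, $\varepsilon,\delta,\zeta\in(0,1/2)$, and
$$
T=\lceil \ln(4/\zeta)/\alpha\rceil,\qquad L=\frac{\ln (n/\delta)}{\alpha\varepsilon\zeta}.
$$

**Theorem 1.1 (One source).** *In each of the settings below there is an algorithm that runs in $\mathrm{poly}(n)$ time, is edge-level $(\varepsilon,\delta)$-DP on all graphs, and for a given $s$ outputs $\hat p$ with*
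$$\mathbb E\,\mathrm{err}_k(\hat p,s)\le\zeta,\qquad k=L^{O(h^2)}.$$

*(a) The graph is arbitrary and $h=T$.*

*(b) The graph has minimum degree at least a given $D\ge k$, and $h=\lceil 8\log_D n\rceil$.*

*In particular, $\mathbb E\|\hat p-\mathbf p(s)\|_1\le\psi_k(s)+\zeta$.*

Thus $k=L^{O(1)}$ on every graph when $\alpha$ and $\zeta$ are constants. The same holds without this restriction on $\alpha,\zeta$ when $D=n^{\Omega(1)}$ and $D\ge k$.

**Theorem 1.2 (All sources).** *There is an edge-level $(\varepsilon,\delta)$-DP algorithm, running in exponential time, that publishes a vector $\hat p_u$ for every node $u$. On every graph with $m\ge1$ edges,*
$$
\mathbb E\sum_u\frac{d(u)}{2m}\,\mathrm{err}_k(\hat p_u,e_u)\le\zeta,\qquad k=O\!\left(\frac{T^2\log^2 n\,\log(1/\delta)}{\varepsilon^2\zeta^2}\right).
$$

To our knowledge, these are the first accuracy guarantees for private PPR that need no degree assumption or that reach entries below the worst-case sensitivity. Section 6 gives graphs on which our $\ell_1$ error tends to zero while almost all the mass lies in entries of size $O(D^{-10})$. Appendix A shows that $k=\Omega(\log n/\varepsilon)$ is necessary. It also shows that, on every graph of large degree, algorithms that avoid overestimates must lose a constant fraction of the fragile mass for $k$ of this order.

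Section 3 proves Theorem 1.2. Section 4 develops our main tool, which replaces private nodes in the middle of the walk by public *decoys*. Section 5 applies it recursively to prove Theorem 1.1.

## 2 Preliminaries

The graph $G=(V,E)$ is simple and undirected, with a public set of $n\ge3$ nodes and degrees $d(u)$. Vectors are rows, and $e_u$ is the indicator of $u$. Inequalities, minima and positive parts are taken entrywise. We write $x1_S$ for the restriction of $x$ to $S$, and $x(S)=\sum_{u\in S}x_u$. Let $\mathcal C$ be the set of powers of two in $[n^{-6},n^2]$.

### 2.1 Personalized PageRank

Let $P(u,v)=1/d(u)$ if $\{u,v\}\in E$, and $P(u,v)=0$ otherwise. As in [1, 7], PPR is defined by $\mathbf p(s)=\alpha s+(1-\alpha)\mathbf p(s)(I+P)/2$. Equivalently,
$$
\mathbf p(s)=\sum_{t\ge0}w_t\,sP^t,\qquad w_t=\beta(1-\beta)^t,\qquad \beta=\frac{2\alpha}{1+\alpha}\ge\alpha .
$$
Note that $\sum_{t>T}w_t\le\zeta/4$.

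**Definition 2.1 (Fault-tolerant PPR).** For a set $F$ of node pairs, let $P_F$ be $P$ with both entries of each pair in $F$ set to zero. Rows are not renormalized. For $r\ge0$, define
$$
\lfloor r,t\rfloor_k(v)=\min_{|F|\le k}(rP_F^t)_v,\qquad \mathbf p^{(k)}(s)_v=\min_{|F|\le k}\sum_t w_t(sP_F^t)_v .
$$

If $k\ge n^2$, the output $\beta s$ has $\mathrm{err}_k=0$. In proving both theorems we may therefore assume $k<n^2$.

For a node sequence $\omega=(\omega_0,\dots,\omega_t)$, let $\mu_G(\omega)=\prod_{i=1}^tP(\omega_{i-1},\omega_i)$. The next lemma is a version, for whole walks, of the observation in [7] that flow bounded by the degrees has low sensitivity.

**Lemma 2.2.** *Let $G^+$ be $G^-$ with an extra edge $e$, and let $d^+$ be its degree vector. Summing over walks of length $t$,*
$$\sum_\omega d^+(\omega_0)\,|\mu_{G^+}(\omega)-\mu_{G^-}(\omega)|\le4t .$$

*Proof.* Fix $\omega_0$. Walks avoiding $e$ have $\mu_{G^-}\ge\mu_{G^+}$, and the total mass under $G^-$ is at most that under $G^+$. So the $\ell_1$ distance is at most twice the $G^+$-probability of using $e$. When the walk starts from the measure $d^+$, every step sends mass exactly $2$ across $e$. ∎

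### 2.2 Differential Privacy

An algorithm $\mathcal A$ is *(edge-level) $(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(G)\in S]\le e^\varepsilon\Pr[\mathcal A(G')\in S]+\delta$ for all events $S$ and all $G,G'$ that differ in one edge. We assume exact real arithmetic and sampling, and use the following standard facts [6].

- Under adaptive composition, the parameters $\varepsilon$ and $\delta$ add.
- For graphs that differ in $k$ edges, $\Pr[\mathcal A(G)\in S]\le e^{k\varepsilon}(\Pr[\mathcal A(G')\in S]+k\delta)$.
- Laplace noise of scale $S/\varepsilon$ makes a vector of $\ell_1$ sensitivity $S$ $(\varepsilon,0)$-DP.
- For $\varepsilon<1$, Gaussian noise of variance $2S^2\ln(1.25/\delta)/\varepsilon^2$ makes a vector of $\ell_2$ sensitivity $S$ $(\varepsilon,\delta)$-DP.

**Fact 2.3.** *Let $y\in\mathbb R^V_{\ge0}$ have $\ell_1$ sensitivity at most $S\ge1$. Let $\varepsilon_0,\delta_0\le1$ and $\tau\ge4(S/\varepsilon_0)\ln(4n/\delta_0)$. There is an $(\varepsilon_0,\delta_0)$-DP algorithm $\mathrm{Lower}_\tau(y)$ whose output always lies between $(y-\tau)_+$ and $(y-1)_+$.*

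*Proof.* Add $\mathrm{Lap}(S/\varepsilon_0)-\tau/2$ to each entry and clamp it to the required interval. Except with probability $\delta_0/4$, this equals the positive part of the noisy vector, which is $(\varepsilon_0,0)$-DP. Finally, $(1+e^{\varepsilon_0})\delta_0/4\le\delta_0$. ∎

## 3 Warm-Up: All Sources at Once

When sources are weighted by degree, all edges carry the same total flow. We use this to publish every pair, at every scale, with Gaussian noise. The noise is far too large in total, but the signal is determined by only $m$ edges, so a least-squares fit removes most of it. This is the idea of the projection mechanism [14], applied here to a nonlinear family.

Give a walk $\omega$ in $G$ of length $1\le t\le T$ the weight
$$\nu_G(\omega)=w_t\,d(\omega_0)\mu_G(\omega)=w_t\prod_{0<i<t}1/d(\omega_i).$$
Let $\Omega^F_G(u,v)$ be the total weight of the $u$–$v$ walks that avoid $F$. For $c\in\mathcal C$ define
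$$
\Phi_G(u,v,c)=\min_F\big\{\Omega_G^F(u,v)+c|F|\big\}.
$$
Charging for deletions in this way is a standard route to Lipschitz functions, related to the extensions in [10]. For arrays indexed by $(u,v,c)$, let $\|X\|_*^2=\sum X(u,v,c)^2/c$.

**Lemma 3.1 (Sensitivity of $\Phi$).** *If $G^+$ is $G^-$ with an extra edge $e$, then $\|\Phi_{G^+}-\Phi_{G^-}\|_*^2\le36T^2|\mathcal C|$.*

*Proof.* Fix $c$. By Lemma 2.2, and because two degrees change by one,
$$\sum_{u,v}|\Phi_{G^+}-\Phi_{G^-}|(u,v,c)\le\|\nu_{G^+}-\nu_{G^-}\|_1\le4T+2\le 6T.$$
It remains to show that each term is at most $6Tc$. Fix $u,v$. Adding $e$ to an optimal set for $G^-$ gives $\Phi_{G^+}\le\Phi_{G^-}+c$.

Conversely, let $F$ be optimal for $G^+$. By optimality, the $u$–$v$ walks that avoid $F$ and use any one given edge have $\nu_{G^+}$-weight at most $c$. Form $F'$ by adding to $F$ all $G^-$-edges at each endpoint $x$ of $e$ with $d^-(x)\le T$. This costs at most $2Tc$.

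A walk of $G^-$ that avoids $F'$ visits only endpoints $x$ with $d^-(x)>T$. If it has $a_x$ interior visits to $x$, then $\sum_x a_x\le T$, and so
$$\nu_{G^-}(\omega)/\nu_{G^+}(\omega)\le\exp\Big(\sum_xa_x/d^-(x)\Big)\le1+2\sum_xa_x/d^-(x).$$
Those among these walks that visit $x$ have $\nu_{G^+}$-weight at most $d^-(x)c$. Hence $\Omega^{F'}_{G^-}\le\Omega^F_{G^+}+4Tc$, and $\Phi_{G^-}\le\Phi_{G^+}+6Tc$. ∎

> **Algorithm 1: AllSources**
>
> 1. Set $\sigma^2=288T^2|\mathcal C|\ln(2.5/\delta)/\varepsilon^2$, $\kappa=48\sigma^2\ln n/\zeta$ and $\tau=16\ln(8n/\delta)/\varepsilon$.
> 2. Let $\bar d=\mathrm{Lower}_\tau(d)+\tau$. Let $Y(u,v,c)=\Phi_G(u,v,c)+N(0,\sigma^2c)$, with independent noise.
> 3. Let $\hat G$ minimize $\|Y-\Phi_{G'}\|_*^2+16\sigma^2|E(G')|\ln n$ over all graphs $G'$ on $V$.
> 4. Let $\hat\Omega(u,v)=\max_{c}(\Phi_{\hat G}(u,v,c)-\kappa c)_+$.
> 5. Output $\hat p_u=\beta e_u+\hat\Omega(u,\cdot)/\bar d(u)$ for every $u$.

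*Proof of Theorem 1.2.* Each of the two releases in Step 2 is $(\varepsilon/2,\delta/2)$-DP, and the rest is post-processing.

For accuracy, we begin with the usual analysis of penalized least squares [2]. Put $X_{G'}=\Phi_{G'}-\Phi_G$ and $X=X_{\hat G}$. The inner product of the noise with $X_{G'}$ equals $\sigma\|X_{G'}\|_*\,\xi_{G'}$ for a standard Gaussian $\xi_{G'}$. Compare $\hat G$ with $G$ in Step 3, and use $2\sigma\|X\|_*\xi\le\|X\|_*^2/2+2\sigma^2\xi^2$. This gives
$$
\tfrac12\|X\|_*^2\le16\sigma^2m\ln n+8\sigma^2\max_{G'}\big(\xi_{G'}^2/4-2|E(G')|\ln n\big).
$$
By Jensen's inequality, the expected maximum is at most $\ln\big(\sqrt2\,(1+n^{-2})^{\binom n2}\big)\le1$. So $\mathbb E\|X\|_*^2\le48\sigma^2m\ln n$.

Let $\rho(u,v)=\max_c(|X(u,v,c)|-\kappa c)_+$. Since $|y|-\kappa c\le y^2/(4\kappa c)$, we get $\mathbb E\sum_{u,v}\rho(u,v)\le\zeta m/4$.

Set $k=\lceil14\kappa/\zeta\rceil$, $\Omega=\Omega_G^\emptyset$ and $\Omega^{(k)}=\min_{|F|\le k}\Omega_G^F$. For each pair,
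$$\min(\Omega^{(k)},ck)\le\Phi_G(u,v,c)\le\Omega.$$
Let $a=\Omega(u,v)+n^{-2}$, and for the lower bound take $c\in\mathcal C\cap[a/k,2a/k]$. We obtain
$$
\Omega^{(k)}-4\kappa a/k-\rho\ \le\ \hat\Omega\ \le\ \Omega+\rho,\qquad\text{where }\sum_{u,v}a\le3m .
$$
Next, $d\le\bar d\le d+\tau$, and $\Omega^{(k)}(u,\cdot)=0$ when $d(u)\le k$. So multiplying $\hat\Omega$ by $d(u)/\bar d(u)$ preserves the upper bound and loses at most $(\tau/k)\Omega$ in the lower bound. Adding the walks longer than $T$, and using $\tau\le\kappa$,
$$
\mathbb E\sum_ud(u)\,\mathrm{err}_k(\hat p_u,e_u)\le\frac{\zeta m}2+\frac{12\kappa m+2\tau m}{k}+\frac{\zeta m}{2}\le2\zeta m.\qquad∎
$$

## 4 Replacing Private Nodes by Decoys

For a single source, the edges near the source carry far more flow than the rest, and the argument above fails. We will instead push flow forward and publish it, rounded down. The rounding leaves a small private amount $x_u$ at each node. In a tree-like region, all of the flow is left over in this way, so it cannot be discarded.

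In this section we replace $x$ by public vectors whose walks end in nearly the same places and tolerate failures nearly as well.

**Parameters.** Let $h$ be as in Theorem 1.1. Set $\gamma=\zeta/(8h)$ and $J=1+\lceil4\ln n/\gamma\rceil$. Let $W=\lceil L^{C_0h}\rceil$ for a large absolute constant $C_0$. Below, the implied constants in $L^{O(h)}$ do not depend on $C_0$, so $W$ exceeds each such quantity. For Sections 4 and 5 and their proofs, set
$$
\tau=W^4,\quad\Delta=W^6,\quad\kappa=W^{11},\quad B=W^{13},\quad\eta=W^{-2},\quad k=W^{60h}.
$$
Since $k<n^2$, we have $W^{30h}<n$. By Fact 2.3, $\mathrm{Lower}_\tau$ can be run with privacy $(1/W,e^{-W})$ on any vector of sensitivity at most $4T$.

We first publish $\tilde d=\max(1,\mathrm{Lower}_\tau(d))$ and $H=\{u:\tilde d(u)\ge\Delta\}$. Consider neighboring graphs $G,G'$. Whichever of them produced $\tilde d$, we have $\tilde d\le d^+$ except at nodes isolated in both. So Lemma 2.2 gives, for each length $t\le T$,
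$$
\sum_\omega\tilde d(\omega_0)\,|\mu_G(\omega)-\mu_{G'}(\omega)|\le4T.\tag{1}
$$

**Features.** Fix $1\le t\le T$. A *tag* $\vec e$ is either the symbol $*$ or a triple $(i,y,y')\in[t]\times V^2$. For $u\in H$, define
$$
K_u(v,*)=P^t(u,v),\qquad K_u(v,(i,y,y'))=P^{i-1}(u,y)P(y,y')P^{t-i}(y',v).
$$
A *feature* is a triple $f=(v,\vec e,c)$ with $c\in\mathcal C$, and we write $c_f=c$. Define the matrix $M$ by
$$
M_{uf}=\chi_u(v,c)\,K_u(v,\vec e),\qquad\chi_u(v,c)=\min\{1,\ c/P^t(u,v)\}.
$$
Thus each node's contribution to $v$ is capped at $c$, and we record which edges carry it. Since $\sum_{\vec e}K_u(v,\vec e)=(t+1)P^t(u,v)$,
$$
0\le M_{uf}\le c_f,\qquad\|M_u\|_1\le(T+1)|\mathcal C|\le W.\tag{2}
$$

Let $\mathrm{Hub}_c(y)$ equal $y^2/(2\kappa c)$ for $|y|\le\kappa c$, and $|y|-\kappa c/2$ otherwise. Its derivative is bounded by $1$ and is $1/(\kappa c)$-Lipschitz. Let $\mathrm{KL}(\theta\|\theta')=\sum_u(\theta_u\ln(\theta_u/\theta'_u)-\theta_u+\theta'_u)$.

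> **Algorithm 2: Decoy$(x,t)$**, for $x\in[0,1]^H$
>
> 1. Let $\theta\in[0,1]^H$ minimize
> $$\mathcal L(\theta)=\sum_f\mathrm{Hub}_{c_f}\big(((\theta-x)M)_f\big)+\eta\,\mathrm{KL}(\theta\,\|\,n^{-2}\mathbf 1).$$
> 2. For $j\in[J]$ and $u\in H$, draw independent $N_{ju}\sim\mathrm{Poisson}(\theta_u/B)$.
> 3. Output $z_1,\dots,z_J$, where $z_{ju}=B\min(N_{ju},1)$.

Step 1 is a regularized maximum-entropy fit [5]. Obtaining privacy by sampling from a stable fitted density goes back at least to [4], and representing data by a subsample goes back to [3]. The additional difficulty here is that the queries $M$ are themselves private. Restricting the decoys to nodes of high degree is what controls this.

**Lemma 4.1 (Privacy of Decoy).** *If $x$ has $\ell_1$ sensitivity at most $4T/\tau$, then Decoy is $(1/W,e^{-W})$-DP.*

*Proof.* Primed quantities refer to a neighboring graph.

*The objective is stable.* Fix $u,v,c$, and suppose $P^t(u,v)\le P'^t(u,v)$; the other case is symmetric. Then $0\le\chi-\chi'\le1-P^t(u,v)/P'^t(u,v)$, and so
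$$
\sum_{\vec e}|\chi K_u-\chi'K'_u|(v,\vec e)\le\sum_{\vec e}|K_u-K_u'|(v,\vec e)+(t+1)|P^t-P'^t|(u,v).
$$
Summed over $v$, the right side is at most $2(t+1)$ times the $\ell_1$ distance between the two laws of the walk from $u$. Since $\tilde d\ge\Delta$ on $H$, inequality (1) gives
$$
\sum_{u\in H}\|M_u-M'_u\|_1\le8T(T+1)|\mathcal C|/\Delta\le W^{-5}.\tag{3}
$$
By (2) and (3), every $\vartheta\in[0,1]^H$ satisfies
$$
\|(\vartheta-x)M-(\vartheta-x')M'\|_1\le1.\tag{4}
$$
Hence $|\mathcal L-\mathcal L'|\le1$ on the box, and $\mathcal L(\theta')-\mathcal L(\theta)\le2$.

*The minimizer is stable.* Let $g$, $\bar g$ and $g'$ be the vectors of Huber derivatives at $(\theta-x)M$, $(\theta'-x)M$ and $(\theta'-x')M'$, respectively. The entropy term forces $\theta>0$. By first-order optimality of $\theta$, the Bregman divergence of $\mathcal L$ between $\theta'$ and $\theta$ is at most $2$. For a convex function with $\lambda$-Lipschitz derivative, the Bregman divergence is at least the squared difference of derivatives divided by $2\lambda$. Therefore
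$$
\eta\,\mathrm{KL}(\theta'\|\theta)+\tfrac12\sum_f\kappa c_f(\bar g_f-g_f)^2\le2 .
$$
By symmetry, $\mathrm{KL}(\theta\|\theta')\le2W^2$ as well. For each $u$ we have three bounds:

- $|M_u\cdot(\bar g-g)|\le2\sqrt{W/\kappa}=2W^{-5}$, by Cauchy–Schwarz and (2).
- $|M_u\cdot(g'-\bar g)|\le1/\kappa$, by (2) and (4).
- $|(M_u'-M_u)\cdot g'|\le W^{-5}$, by (3).

The optimality conditions read $\ln\theta_u=\min\{0,\,-2\ln n-M_u\cdot g/\eta\}$. So $\xi_u=\ln(\theta_u/\theta'_u)$ satisfies $|\xi_u|\le4W^{-3}$.

*The sample is private.* The privacy loss of the Poisson variables is
$$Z=\sum_{j,u}\big(N_{ju}\xi_u-(\theta_u-\theta_u')/B\big).$$
Take $\lambda=2W^2$, so that $\lambda|\xi_u|\le1$. For $|y|\le1$ we have $y^2/3\le e^y-1-y\le y^2$. Hence
$$
\ln\mathbb Ee^{\lambda Z}=\frac JB\sum_u\theta_u\big(e^{\lambda\xi_u}-1+\lambda(e^{-\xi_u}-1)\big)\le\frac{2\lambda^2J}B\sum_u\theta_u\xi_u^2\le\frac{6\lambda^2J}{B}\mathrm{KL}(\theta\|\theta')\le1 .
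$$
Thus $\Pr[Z>1/W]\le e^{1-2W}\le e^{-W}$, which proves the lemma. ∎

One decoy vector can send much more flow to a node than $x$ does. Taking the minimum over the $J$ samples removes this excess and keeps the redundant flow. The next lemma, proved in Appendix B, makes this precise.

**Lemma 4.2 (Accuracy of Decoy).** *Let $m_x=\|x\|_1+1/n$, and let $k'\ge1$ be an integer with $k'W^{17}\le n^2$. There are sets $U_v\subseteq H$, independent of the sample, with $x(U_v)\le2k'W^{17}$, such that the following hold for $b_v=\lfloor x1_{H\setminus U_v},t\rfloor_{k'}(v)$.*

1. $\mathbb E\|z_j\|_1\le3m_x\ln n$.
2. $\mathbb E\|(\min_jz_jP^t-(1+\gamma)xP^t)_+\|_1\le9m_x/W$.
3. $\mathbb E\|(b-\min_j\lfloor z_j,t\rfloor_{k'})_+\|_1\le9m_x/W$.

## 5 Push-Flow with Decoys in General Graphs

Decoys must lie in $H$, so we let the flow run through low-degree nodes until it next reaches $H$ or runs out of steps. Let $I_S$ be the diagonal projection onto $S$. For $0\le i'<i$, define
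$$
Q_{i,i'}=(PI_{V\setminus H})^{i-i'-1}PI_H\quad(i'\ge1),\qquad Q_{i,0}=(PI_{V\setminus H})^{i-1}P .
$$
Here $i$ and $i'$ count the remaining steps. Splitting a walk at its next visit to $H$ gives $P^i=\sum_{i'<i}Q_{i,i'}P^{i'}$.

Algorithm 3 estimates $rP^t$ for a public vector $r\ge0$, with recursion depth at most $\ell$.

> **Algorithm 3: DecoyPush$(r,t,\ell)$**
>
> 1. If $t=0$, return $r$. Otherwise, if $\ell=0$ or $r=0$, return $0$.
> 2. Set $r_t=r$, $r_{t-1}=\dots=r_0=0$ and $o=0$.
> 3. For $i=t,\dots,1$:
>    - Expand each $r_i(u)/(\|r\|_1\tilde d(u))$ in binary, rounding down, to write $r_i=\sum_\phi\phi\,\tilde d1_{S_\phi}+\mathrm{rem}_i$. Here $\phi$ ranges over $2^{-a}\|r\|_1$ for $a=0,\dots,\lceil3\log_2n\rceil$.
>    - For each nonempty $S_\phi$ and each $0\le i'<i$:
>      - Set $y=(\tilde d1_{S_\phi})Q_{i,i'}$, $\ \tilde y=\mathrm{Lower}_\tau(y)$ and $x=(y-\tilde y)/\tau$.
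>      - Add $\phi\tilde y$ to $r_{i'}$.
>      - If $i'\ge1$, draw $(z_j)=\mathrm{Decoy}(x,i')$ and add $\min_j\mathrm{DecoyPush}(\phi\tau z_j,i',\ell-1)$ to $o$.
> 4. Return $r_0+o$.

We call each triple $\pi=(i,\phi,i')$ a *piece*. A call has at most $R=T^2(\lceil3\log_2n\rceil+1)$ pieces.

For a call $C=(r,t,\ell)$ with output $o_C$, let $k_C=W^{30t}$ in setting (a) and $k_C=W^{30\ell}$ in setting (b). Define its error as
$$
\mathcal E(C)=\|(o_C-(1+\gamma)^\ell rP^t)_+\|_1+\|(\lfloor r,t\rfloor_{k_C}-o_C)_+\|_1 .
$$
The following lemma is proved in Appendix C.

**Lemma 5.1.** *Consider a call $C=(r,t,\ell)$ with $1\le t\le T$ and $1\le\ell\le h$, and condition on everything that precedes it. Then $r_i\le rP^{t-i}$ for $1\le i\le t$. The inputs of its children have expected total mass at most $6RJ\ln n\cdot\|r\|_1$. Moreover,*
$$
\mathbb E\,\mathcal E(C)\le\mathbb E\sum_{C'\text{ child of }C}\mathcal E(C')+55R\|r\|_1/W .
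$$

*Proof of Theorem 1.1.* After publishing $\tilde d$, output
$$\hat p=\sum_{t=0}^T\mathrm{DecoyPush}(w_ts,t,h),$$
with entries clipped to $[0,1]$. Clipping does not increase $\mathrm{err}_k$.

*Privacy.* The graph is accessed only through Lower and Decoy. They are invoked at most $N=L^{O(h)}$ times, whatever their outputs are. Given the earlier outputs, $y$ has sensitivity at most $4T$ by (1). Given $\tilde y$ as well, $x$ has sensitivity at most $4T/\tau$. To define Decoy on transcripts that are inconsistent with the graph, clip $x$ to $[0,1]^H$. This changes no actual run and does not increase the sensitivity. By Lemma 4.1 and composition, the algorithm is $(N/W,Ne^{-W})$-DP, and hence $(\varepsilon,\delta/2)$-DP.

*Leaves of the recursion.* Calls with $t=0$ have no error. In setting (a) every call has $\ell\ge t$, so no call is cut off by $\ell=0$.

In setting (b) we have $\tilde d\ge d/2$ and $H=V$. Let $\mathrm{dens}(r)=\max_ur(u)/d(u)$. Since $dP=d$, Lemma 5.1 gives $\mathrm{dens}(r_i)\le\mathrm{dens}(r)$. Thus $\phi\le2\,\mathrm{dens}(r)$ whenever $S_\phi\neq\emptyset$. The input of a child therefore has density at most
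$$\phi\tau B/D\le2W^{17}\mathrm{dens}(r)/D\le\mathrm{dens}(r)/\sqrt D .$$
A call with $\ell=0$ has density at most $D^{-h/2}\le n^{-4}$. Its mass, and so its error, is at most $n^{-2}$. These calls contribute at most $L^{O(h)}/n^2\le\zeta/8$ in total.

*Accuracy.* By Lemma 5.1, the inputs of all calls have expected total mass at most $\sum_{\ell\le h}(6RJ\ln n)^\ell=L^{O(h)}$. The errors of the $T+1$ top-level calls therefore sum to at most $L^{O(h)}/W+\zeta/8\le\zeta/4$ in expectation. The factor $(1+\gamma)^h\le1+\zeta/4$ costs another $\zeta/4$.

For each $v$, the union of the minimizing sets of the top-level calls has at most $(T+1)W^{30h}\le k$ edges. Hence
$$\mathbf p^{(k)}(s)\le\sum_{t\le T}\lfloor w_ts,t\rfloor_{k_C}+\sum_{t>T}w_tsP^t,$$
where $C=(w_ts,t,h)$ in the $t$-th term. The last sum has mass at most $\zeta/4$. So $\mathbb E\,\mathrm{err}_k\le3\zeta/4$.

*Running time.* We have $N\le W\le n$. Each $\mathcal L$ has $\mathrm{poly}(n)$ terms and is $\eta$-strongly convex on the box. The ellipsoid method finds its minimizer to $\ell_1$ accuracy $e^{-W}$ in $\mathrm{poly}(n)$ time. Using these approximate minimizers changes the law of the output by at most $Ne^{-W}$ in total variation. This adds at most $\delta/2$ to the privacy parameter and at most $nNe^{-W}\le\zeta/4$ to the error. ∎

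## 6 Applications

**Total variation on expanders.** Let $G$ be a disjoint union of $\mathrm{poly}(D)$ many $D$-regular graphs, each with $n_0=D^{10}$ nodes. Suppose that in each component all nontrivial eigenvalues of $P$ are at most $D^{-1/3}$ in absolute value. Within a component, $P^t(u,v)\le2/n_0$ for $t\ge60$. So all but $O(\alpha)$ of the PPR mass lies in entries of size $O(D^{-10})$, far below the error bounds of [7].

Now take $t>120$. Every step of the walk has at least 60 steps before it or after it. So the probability of crossing a given edge at a given step and ending at $v$ is at most $4/(n_0D)$. It follows that $\psi_k(e_u)=O(\alpha+k/(\alpha D))$. For $\alpha=\zeta=1/\log n$, constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, Theorem 1.1(b) gives $\ell_1$ error $O(1/\log n)$.

**Small degrees.** Take any graph. Replace each node by $b$ copies and each edge by $K_{b,b}$, and let $s$ be uniform on the copies of one node. Given the projected walk and the endpoint, the earlier copies visited are uniform. So $\psi_k(s)\le k/(\alpha b)$. For constant $\alpha,\varepsilon,\zeta$ and $\delta=1/\mathrm{poly}(n)$, Theorem 1.1(a) gives $\ell_1$ error $2\zeta$ with $b=\mathrm{polylog}(n)$.

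**Joint privacy.** In the joint model of [7], the edges at the source $u$ are not protected, so $e_uP$ may be treated as public. We have $\mathbf p(e_u)=\beta e_u+(1-\beta)\mathbf p(e_uP)$. Applying Theorem 1.1 to $s=e_uP$ then exempts the first step of the walk from failures.

**Embeddings.** InstantEmbedding hashes the values $\max(\ln(np_v),0)$. This function of $p_v$ is monotone and $n$-Lipschitz. So the values computed from $\hat p$ lie between those of $\mathbf p^{(k)}(s)$ and $\mathbf p(s)$, up to an expected average error of $\zeta$ per node.

## 7 Conclusion

Apart from the mass that hinges on a few edges, the long tail of a PPR vector can be released with edge privacy. The main open question is whether $k=L^{O(1)}$ is possible for one given source on every graph when $\alpha$ is small. It is also open whether Theorem 1.2 has an efficient version.

**Limitations.** Our algorithms need $\delta>0$, and the exponents in Theorem 1.1 are far from practical. The guarantee is in $\ell_1$, so entries of small total mass may fall outside their intervals. The algorithms of [7] are purely private, run in nearly linear time, and bound the error of every entry.

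## A Necessity of the Fault Tolerance

The first bound applies to every algorithm. Its node-swapping argument is in the spirit of [12].

**Proposition A.1.** *Let $\zeta\le w_2/4$, $\delta\le1/n$ and $q=2k+3\le n/2$. Suppose an $(\varepsilon,\delta)$-DP algorithm meets the error bound of Theorem 1.1(a) or Theorem 1.2 with this $k$. Then $e^{4q\varepsilon}\ge w_2n/(24q^2)$. In particular, $k=\Omega(\min\{n^{1/4},\log n/\varepsilon\})$ for constant $\alpha$.*

*Proof.* Let $G$ be a randomly labeled union of $\lfloor n/q\rfloor$ cliques of size $q$, with the remaining nodes isolated. Let $u$ be a uniform non-isolated node. Let $\hat p$ be the estimate for the source $u$, clipped to $[0,1]$. Let $v\ne u$ be uniform in the clique of $u$, and let $v'$ be uniform outside it.

There are $2k+1$ edge-disjoint two-step walks from $u$ to $v$, so $\mathbf p^{(k)}(e_u)_v\ge w_2/(2(q-1))$. The error bound gives $\mathbb E\hat p_v\ge w_2/(4q)$ and $\mathbb E\hat p_{v'}\le2/n$.

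Swapping $v$ and $v'$ changes at most $4q$ edges. For the resulting graph $G'$, the triple $(G',u,v)$ has the law of $(G,u,v')$. Group privacy gives
$$\frac{w_2}{4q}\le e^{4q\varepsilon}\Big(\frac2n+4q\delta\Big)\le\frac{6qe^{4q\varepsilon}}n.\qquad∎$$

The second bound holds graph by graph, for algorithms that rarely overestimate any given entry. Ours avoid overestimates only in aggregate, so this bound justifies the benchmark rather than matching our theorems exactly.

**Proposition A.2.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Suppose that, on every graph, it overestimates each given entry of $\mathbf p(s)$ with probability at most $\xi$. If $e^{k\varepsilon}(\xi+k\delta)\le1/2$, then on every $G$ of minimum degree $D\ge2k/\alpha$,*
$$\mathbb E\|\mathcal A(G)-\mathbf p(s)\|_1\ge\psi_k(s)/2-k/(\alpha D).$$

*Proof.* Let $F_v$ attain $\mathbf p^{(k)}(s)_v$, and let $p'_v$ be the PPR entry of $v$ in the graph $G-F_v$. Deleting $F_v$ multiplies the probability of a surviving walk of length $t$ by at most $(1-k/D)^{-t}$. Hence
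$$\|p'-\mathbf p^{(k)}(s)\|_1\le\sum_tw_t\big((1-k/D)^{-t}-1\big)\le 2k/(\alpha D).$$
By group privacy, $\mathcal A(G)_v\le p'_v$ with probability at least $1/2$. So the expected error at $v$ is at least $(\mathbf p(s)_v-p'_v)/2$. Sum over $v$. ∎

The displayed bound also shows that blocking $k$ edges and deleting them give nearly the same benchmark when $D\gg k/\alpha$.

## B Proof of Lemma 4.2

Since $x$ is feasible,
$$\mathcal L(\theta)\le\mathcal L(x)\le\eta(2\|x\|_1\ln n+1/n).$$
The inequality $y\ln y\ge2y-e$ gives $\|\theta\|_1\le\mathrm{KL}(\theta\|n^{-2}\mathbf 1)+(e-1)/n\le3m_x\ln n$. Since $\mathbb Ez_j\le\theta$, this proves part 1.

Let $\rho_v$ be the sum of $(|((\theta-x)M)_f|-\kappa c_f)_+$ over the features with target $v$. Then $\sum_v\rho_v\le\mathcal L(\theta)\le m_x/W$. Put
$$a_v=(xP^t)_v+\rho_v+m_x/(nW).$$
Then $\sum_v(a_v-(xP^t)_v)\le2m_x/W$ and $\sum_va_v\le2m_x$. Also $n^{-3}\le a_v\le n^2$. So for each $W^{12}\le q\le n^2$ there is a cap $c\in\mathcal C\cap[a_v/(2q),a_v/q]$. For this cap, the feature $(v,*,c)$ gives
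$$
\sum_u\theta_u\min\{P^t(u,v),c\}\le(xP^t)_v+\rho_v+\kappa c\le(1+1/W)a_v=:a'_v.\tag{5}
$$

**Part 2.** Take $q=W^{12}$. By (5), the nodes with $P^t(u,v)>c$ have $\theta$-mass at most $a_v'/c\le4W^{12}$. So $z_j$ vanishes on all of them with probability at least $1-4/W\ge1/2$.

The other nodes are sampled independently of these, and their contribution to $(z_jP^t)_v$ has mean at most $a_v'$. By Markov's inequality, it is at most $(1+\gamma)a_v'$ with probability at least $\gamma/2$. Using the independence of the $J$ samples,
$$
\mathbb E\big(\min_j(z_jP^t)_v-(1+\gamma)a'_v\big)_+\le\mathbb E(z_1P^t)_v\cdot(1-\gamma/4)^{J-1}\le\mathbb E(z_1P^t)_v/n .
$$
By part 1, these terms sum to at most $m_x/W$. Finally, $(1+\gamma)\sum_v(a'_v-(xP^t)_v)\le8m_x/W$.

**Part 3.** Take $q=k'W^{17}$ and $U_v=\{u\in H:P^t(u,v)>c\}$. Then $x(U_v)\le a_v/c\le2q$, as required.

Fix $F$ with $|F|\le k'$. Splitting walks at their last step in $F$ gives
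$$
P_F^t(u,v)=K_u(v,*)-\sum_{\vec e=(i,y,y'):\,\{y,y'\}\in F}\lambda_{\vec e}\,K_u(v,\vec e),\qquad\lambda_{\vec e}=\frac{P_F^{t-i}(y',v)}{P^{t-i}(y',v)}\in[0,1],
$$
with $0/0=0$. The coefficients do not depend on $u$, and at most $2Tk'+1$ tags appear. Write $\chi_u=\chi_u(v,c)$, which equals $1$ outside $U_v$. Comparing $\theta$ with $x$ on the corresponding features gives
$$
Y_F:=\sum_u\theta_u\chi_uP_F^t(u,v)\ge\sum_ux_u\chi_uP_F^t(u,v)-(2Tk'+1)\kappa c-\rho_v\ge b_v-a_v/W-\rho_v .
$$
By (5), $Y_F\le2a_v$.

Now let $\hat Y=\sum_uz_{ju}\chi_uP_F^t(u,v)$, so that $\hat Y\le(z_jP_F^t)_v$. Its terms are independent and lie in $[0,Bc]$, and its mean lies in $[(1-1/B)Y_F,Y_F]$. So the second moments of the terms sum to at most $2a_vBc\le2a_v^2/(k'W^4)$.

For independent $X_i\ge0$, Maurer's inequality [13] states that
$$\Pr\Big[\sum_i X_i\le\sum_i\mathbb EX_i-\epsilon\Big]\le\exp\Big(-\epsilon^2\Big/\,2\sum_i\mathbb EX_i^2\Big).$$
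Taking $\epsilon=a_v/W$, we get $\hat Y\ge Y_F-2a_v/W$ except with probability $e^{-k'W^2/4}$.

There are at most $Jn^{2k'}$ pairs $(j,F)$. So, except with probability $1/W$,
$$\min_j\lfloor z_j,t\rfloor_{k'}(v)\ge b_v-3a_v/W-\rho_v .$$
Since $b_v\le a_v$, the expected shortfall at $v$ is at most $4a_v/W+\rho_v$. The sum over $v$ is at most $9m_x/W$. ∎

## C Proof of Lemma 5.1

**Mass.** We show by downward induction that $r_{i'}\le rP^{t-i'}I_H$ for $1\le i'<t$. Since $\tilde y\le y$,
$$
r_{i'}\le\sum_{i>i'}r_iQ_{i,i'}\le rQ_{t,i'}+\sum_{i'<i<t}rP^{t-i}I_HQ_{i,i'}=rP^{t-i'}I_H .
$$
The equality splits a walk at its previous visit to $H$.

In particular $\|r_i\|_1\le\|r\|_1$, so the numbers expanded in Step 3 lie in $[0,1]$. Hence $\|\mathrm{rem}_i\|_1\le\|r\|_1/n$. Every piece satisfies
$$
\phi\tau m_x\le\phi\|y\|_1+\phi\tau/n\le2\|r\|_1.\tag{6}
$$
With Lemma 4.2(1), this gives the bound on the mass of the children.

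**Upper bound.** For each $i\ge1$ we have $r_iP^i=\mathrm{rem}_iP^i+\sum_{\phi,i'}\phi(\tilde y_\pi+\tau x_\pi)P^{i'}$. Sum over $i$, and use that $r_{i'}$ is the sum of $\phi\tilde y_\pi$ over the pieces ending at $i'$. The intermediate terms cancel, leaving
$$
rP^t=r_0+\sum_i\mathrm{rem}_iP^i+\sum_\pi\phi\tau\,x_\pi P^{i'}.\tag{7}
$$
Up to the excess terms in the errors of its children, a piece adds at most $(1+\gamma)^{\ell-1}\phi\tau\min_jz_jP^{i'}$ to the output. By Lemma 4.2(2), (6) and $(1+\gamma)^{\ell-1}\le2$, this exceeds $(1+\gamma)^\ell\phi\tau x_\pi P^{i'}$ by at most $36\|r\|_1/W$ in expected $\ell_1$ norm. By (7), the expected excess of $o_C$ over $(1+\gamma)^\ell rP^t$ is at most the total excess of the children plus $36R\|r\|_1/W$.

**Lower bound.** Fix a target $v$. For a piece with $i'\ge1$, let $k'=k_{C'}$ for its children $C'$, and take $U_v$ and $b_{\pi,v}$ from Lemma 4.2. The lemma applies because $k'W^{17}\le W^{30h}<n$. For a piece with $i'=0$, set $k'=1$, $U_v=\{v\}$ and $b_{\pi,v}=0$. We build a set $F$ that destroys the leftover flow on each $U_v$.

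Let $\lambda=i-i'$. The entry $y_u$ is a sum over walks of length $\lambda$ that end at $u$ and whose interior avoids $H$. The first step of such a walk has weight $\tilde d/d\ge1/(2\tau)$, and its interior nodes have degree at most $2\Delta$. So each walk has weight at least $W^{-7\lambda}$.

If $x_u>0$, then $\tau x_u=y_u-\tilde y_u\ge\min(y_u,1)\ge W^{-7\lambda}$. We can therefore choose at most $2\tau x_uW^{7\lambda}$ of these walks with total weight at least $\tau x_u$. For every $u\in U_v$, put one edge of each chosen walk into $F$. Also add the at most $k'$ edges that attain $b_{\pi,v}$.

A piece contributes at most $5k'W^{21+7\lambda}\le k'W^{30\lambda}/R$ edges, and a piece with $y=0$ needs none. In setting (a), $k'W^{30\lambda}=W^{30i}\le k_C$. In setting (b), $H=V$, so only pieces with $\lambda=1$ have $y\neq0$, and $k'W^{30}\le k_C$. In both settings $|F|\le k_C$.

Let $y^F_\pi$ be $y_\pi$ computed with $P_F$ in place of $P$. By construction, $y_\pi^F\le\tilde y_\pi+\tau x_\pi1_{V\setminus U_v}$. Repeating the derivation of (7) with $P_F$ gives
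$$
\lfloor r,t\rfloor_{k_C}(v)\le(rP_F^t)_v\le r_0(v)+\sum_i(\mathrm{rem}_iP^i)_v+\sum_\pi\phi\tau\,b_{\pi,v}.
$$
Up to the shortfall terms in the errors of its children, a piece with $i'\ge1$ adds at least $\phi\tau\min_j\lfloor z_j,i'\rfloor_{k'}$ to the output. By Lemma 4.2(3) and (6), this falls short of $\phi\tau b_\pi$ by at most $18\|r\|_1/W$ in expected $\ell_1$ norm. The remainders contribute at most $T\|r\|_1/n\le R\|r\|_1/W$.

So the expected shortfall of $o_C$ is at most the total shortfall of the children plus $19R\|r\|_1/W$. Adding the upper bound proves the lemma. ∎
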